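\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\vt}{\vartheta}
\newcommand{\FDR}{\mathrm{FDR}}

\begin{document}

\title{Nullstrap-DE with Fitted Null Models: FDR Control without a Beta-Min Condition in the Sharp Range $\log p=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nullstrap-DE with Fitted Null Models}
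\institute{}
\maketitle

\begin{abstract}
Nullstrap-DE, proposed by Jiang, Wang and Li, selects differentially expressed genes by comparing observed test statistics with statistics simulated from fitted null models. With $n$ samples and $p$ genes, its false discovery rate (FDR) guarantee requires that every nonzero effect be large and that there be far more than $\log^2p$ such effects. Its proof also assumes that the fitted models do not understate the null tails. We prove this last property, and remove the other two requirements, for Wald statistics in negative binomial regression with covariates, unknown dispersions and known size factors. When one is added to the synthetic count, the FDR is at most $q+O(\sqrt{\log p/\min(n,p)})$ at target level $q$, with no lower bound on the number or size of the effects. The original threshold incurs only an additional $O(1/s)$ when $s$ genes are detectable, and it finds these genes once their standardized effects exceed $(1+\epsilon)\sqrt{2\log(p/s)}$, for $1\ll s\ll p$. The range $\log p=o(n)$ cannot be enlarged, although beyond it the FDR is inflated by at most a constant factor. The key step is one-sided: the synthetic null tail need not be consistent, but Jensen's inequality makes it conservative.
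\end{abstract}

\section{Introduction}

A differential expression (DE) study tests $p$ genes using $n$ samples, usually with $p$ far larger than $n$. Control of the false discovery rate (FDR) then depends on the extreme tails of the null distributions. In the negative binomial generalized linear model (NB-GLM) used by DESeq2~\cite{love} and edgeR~\cite{edger}, these tails vary with each gene's mean and dispersion, and a normal approximation can understate them by a large factor.

Resampling is the usual remedy, and its theory falls into two groups. The first requires an exact symmetry. If the null statistics and a pool of negative controls are jointly exchangeable, comparison with the pool controls the FDR in finite samples~\cite{wbc,mary,bates}. For heterogeneous nulls, Barber and Samworth~\cite{bs} pool permutation or exact Monte Carlo statistics and obtain $\FDR\le1.93q$ at target level $q$. Recent extensions cover competition-based tests~\cite{lee} and learned statistics under group invariance, where a modification attains level $q$~\cite{ir}. Data simulated from an estimated NB-GLM do not have these symmetries. The second group allows estimated null distributions but restricts $p$. For $t$-statistics, normal calibration is valid when $\log p=o(n^{1/3})$, and bootstrap calibration is valid when $\log p=o(n^{1/2})$~\cite{fhy,liushao}. The result of Liu and Shao~\cite{liushao} is the closest to ours, since it pools bootstrap statistics across features. It assumes a diverging number of strong signals.

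Jiang, Wang and Li~\cite{jwl} proposed Nullstrap-DE, which adapts Nullstrap~\cite{nullstrap} to DE analysis. It simulates one synthetic dataset from the fitted gene-specific null models and uses the number of synthetic exceedances to estimate the number of false discoveries. Their Theorem~1 gives
\begin{equation}\label{eq:old}
\FDR\le q\Bigl(1+c_1\frac{\log p}{\sqrt s}+c_2\gamma_{n,p}\Bigr)
\end{equation}
and power at least $1-2/p$. Here $s$ is the number of DE genes, and $\gamma_{n,p}$ is an estimation error, of order $\sqrt{\log p/n}$ for maximum likelihood. The theorem requires $s\gg\log^2p$ and a beta-min condition, that is, a lower bound on all nonzero effects which separates every DE gene from every null gene. Its proof also assumes that, at each threshold, the expected number of null exceedances is at most $1+O(\gamma_{n,p})$ times the expected number of synthetic ones. This calibration inequality is not verified there. The accompanying NB-GLM corollary takes dispersions and size factors as known and excludes covariates.

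We prove the calibration inequality for Wald statistics in the NB-GLM, allowing covariates and unknown dispersions. We then bound the FDR without a beta-min condition and with a smaller remainder than in~\eqref{eq:old}. The resulting range of validity, $\log p=o(n)$, is wider than the bootstrap range above, and we show that it is sharp for this procedure. It cannot be reached by proving that the synthetic tail approximates the true tail, because their ratio can diverge when $\log p\gg n^{2/3}$. Instead, we show that estimation error enters the \emph{logarithm} of the tail with negligible bias. Pooling averages the tails themselves, so by Jensen's inequality the error is conservative.

Section~\ref{sec:methods} defines the procedure, and Section~\ref{sec:results} states the guarantees and the matching counterexample. The proofs are in the Supplementary Methods.

\section{Methods}\label{sec:methods}

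\subsection{NB-GLM and the Wald Statistic}

Sample $i$ has a treatment indicator $x_i\in\{0,1\}$, covariates $z_i\in\mathbb R^d$ and a known size factor $s_i$. The count of gene $j$ is
\[
Y_{ij}\sim\mathrm{NB}(\mu_{ij},\phi_j),\qquad
\log\mu_{ij}=\log s_i+\alpha_j+x_i\beta_j+z_i^\top\gamma_j,
\]
with variance $\mu_{ij}+\phi_j\mu_{ij}^2$. Write $\theta_j=(\alpha_j,\gamma_j,\log\phi_j)$ for the nuisance parameter and $\vt_j=(\beta_j,\theta_j)$ for the full parameter. The null genes form $\cS_0=\{j:\beta_j=0\}$.

Let $\ell_i(y,\vt)$ be the log-likelihood of sample $i$, and let $J(\vt)$ be the Fisher information averaged over samples. Set $\sigma^2(\vt)=[J(\vt)^{-1}]_{11}$ and $w(\vt)=\beta/\sigma(\vt)$. Fix a constant $B\ge1$. The estimator $\hat\vt_j=(\hat\beta_j,\hat\theta_j)$ is a measurable maximizer of
\[
\sum_{i=1}^n\ell_i(Y_{ij},\vt)-\pi(\vt)\quad\text{over}\quad\cK=\{\vt:|\vt|_\infty\le B+2\},
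\]
where $\pi$ is a fixed $C^1$ penalty with $|\nabla\pi|\le B$. The choice $\pi=0$ gives maximum likelihood, and other choices give shrinkage toward a fixed prior. The Wald statistic is $\hT_j=\sqrt n\,|w(\hat\vt_j)|$.

If the dispersions are known, the coordinate $\log\phi_j$ is not estimated and is deleted from $\theta_j$. All statements and proofs cover this case too, uniformly over $|\log\phi_j|\le B$.

\subsection{Synthetic Null Data and the Threshold}

\begin{definition}[Synthetic null statistics]\label{def:syn}
Let $\theta_j^*$ be the projection of $\hat\theta_j$ onto $\Theta=\{\theta:|\theta|_\infty\le B+1\}$. Given the data, draw independent counts $\widetilde Y_{ij}$ from the NB-GLM with parameter $(0,\theta_j^*)$. Compute $\tT_j$ from these counts exactly as $\hT_j$ is computed from the observed ones.
\end{definition}

With known dispersions, this is the construction of~\cite{jwl} with the estimates kept in a compact set. With unknown dispersions, we estimate them again on the synthetic data, whereas the algorithm in~\cite{jwl} holds them at their fitted values.

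For $t\ge0$, define
\[
R(t)=\#\{j:\hT_j>t\},\qquad V(t)=\#\{j\in\cS_0:\hT_j>t\},\qquad\tV(t)=\#\{j:\tT_j>t\}.
\]
For a level $q\in(0,1)$ and an offset $a\in\{0,1\}$, the procedure selects the genes with $\hT_j>\tau$, where
\begin{equation}\label{eq:tau}
\tau=\min\{t\ge0:a+\tV(t)\le qR(t)\},\qquad\min\emptyset=\infty.
\end{equation}
The choice $a=0$ gives the selection rule of~\cite{jwl}. The choice $a=1$ is the usual correction from knockoff methods~\cite{bc,wbc}. With the convention $0/0=0$, we have $\FDR=\Ex[V(\tau)/R(\tau)]$. The power on a set $\cS$ of genes is $\mathrm{Power}(\cS)=|\cS|^{-1}\sum_{j\in\cS}\pr(\hT_j>\tau)$.

\section{Results}\label{sec:results}

\subsection{FDR Control and Power Do Not Require a Beta-Min Condition}

Our first assumption keeps the design nondegenerate and the parameters bounded. It allows nonzero effects to be arbitrarily small.

\begin{assumption}[Bounded design and parameters]\label{as:design}
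For all $i$ and $j$, we have $|\log s_i|\le B$, $|z_i|\le B$ and $|\vt_j|_\infty\le B$. With $v_i=(x_i,1,z_i^\top)^\top$, the smallest eigenvalue of $n^{-1}\sum_iv_iv_i^\top$ is at least $1/B$.
\end{assumption}

The second assumption is also part of the model in~\cite{jwl}. It makes the pairs $(\hT_j,\tT_j)$ independent across genes. The two members of a pair remain dependent through $\theta_j^*$.

\begin{assumption}[Independence]\label{as:ind}
The counts $Y_{ij}$ are independent.
\end{assumption}

Throughout, positive constants $c,C$ depend only on $B$ and $d$, while $c_q,C_q,n_0$ may also depend on $q$. Put $r_{n,p}=n^{-1/2}+\sqrt{\log p/p}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:design} and~\ref{as:ind}, there are constants such that the following hold for all $n\ge n_0$ and $p\ge2$.

\noindent(a) For $a=1$,
\[
\FDR\le q\Bigl\{1+C\min\Bigl(1,\sqrt{\tfrac{\log p}{n}}\Bigr)\Bigr\}+C_q\,r_{n,p}.
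\]
For $a=0$, the same bound holds for $\Ex[V(\tau)/(R(\tau)+q^{-1})]$.

\noindent(b) Let $\cS$ be any set of $s\ge1$ genes with $L_s:=\log(ep/s)\le c_qn$. Suppose that, for some $x\ge0$,
\begin{equation}\label{eq:signal}
\frac{\sqrt n\,|\beta_j|}{\sigma(\vt_j)}\ge\sqrt{2L_s}+C_q\Bigl(1+\frac{L_s}{\sqrt n}\Bigr)+x\qquad\text{for all }j\in\cS.
\end{equation}
Then, for both $a=0$ and $a=1$, and whatever the effects outside $\cS$,
\[
\FDR\le q+C_q\Bigl(\sqrt{\tfrac{L_s}{n}}+\sqrt{\tfrac{\log p}{p}}+\frac1s\Bigr),\qquad
\mathrm{Power}(\cS)\ge1-Ce^{-cx^2}-C_qe^{-c_qs}.
\]
\end{theorem}

Compared with~\eqref{eq:old}, part (b) replaces $\log p/\sqrt s$ by $1/s+\sqrt{\log p/p}$, and $\sqrt{\log p/n}$ by $\sqrt{\log(ep/s)/n}$. Moreover, $\cS$ need not contain all DE genes. The power bound $1-2/p$ of~\cite{jwl} is recovered when $s\gg\log p$ and all nonzero effects exceed a large multiple of $\sqrt{\log p/n}$.

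\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:design} and~\ref{as:ind}, let $n,p\to\infty$ with $\log p=o(n)$. For $a=1$, $\limsup\FDR\le q$, uniformly over the effects. If $s\to\infty$, $s=o(p)$, and $s$ genes satisfy $\sqrt n|\beta_j|/\sigma(\vt_j)\ge(1+\epsilon)\sqrt{2\log(p/s)}$ for a fixed $\epsilon>0$, then both offsets give $\limsup\FDR\le q$, and the power on these genes tends to one.
\end{corollary}

The last claim follows because~\eqref{eq:signal} then holds with $x\to\infty$. The level $\sqrt{2\log(p/s)}$ is the first-order boundary for multiple testing in the sparse Gaussian sequence model, where the null distribution is known~\cite{acc}.

\begin{remark}
For $a=0$, some signal is necessary. Under the global null with $p$ fixed and $n\to\infty$, the $2p$ statistics converge to independent $|N(0,1)|$ variables. With limiting probability $1/2$, the largest is an observed statistic, which is then selected. Thus $\liminf\FDR\ge1/2$ for every $p$.
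\end{remark}

\subsection{The Range $\log p=o(n)$ Cannot Be Enlarged}

For arbitrarily large $p$, Theorem~\ref{thm:main}(a) bounds the FDR by $Cq+o(1)$. The next result shows that inflation does occur when $\log p$ is an arbitrarily small multiple of $n$, even with many strong signals.

\begin{theorem}\label{thm:lower}
There is a constant $B$ with the following property. For every $q\in(0,1)$ and $\delta>0$, there is a sequence of models satisfying Assumptions~\ref{as:design} and~\ref{as:ind}, with $n\to\infty$ and $\log p\le\delta n$, along which $\liminf\FDR>q$ for both offsets. These models have known dispersions, no covariates and $\pi=0$. They have $s\gg\log^2p$ DE genes, each with $\beta_j=1$.
\end{theorem}

\subsection{The Factor $\log p$ Is Unnecessary for General Statistics}

The bound~\eqref{eq:old} was stated for general estimation procedures. One of our lemmas improves it at that level of generality. Write $\Lambda(t)=\Ex V(t)$ and $\tL(t)=\Ex\tV(t)$.

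\begin{proposition}\label{prop:general}
Let $(\hT_j)_j$ and $(\tT_j)_j$ each be a family of independent nonnegative statistics, with arbitrary dependence between the families. Suppose that $\Lambda(t)\le\kappa\tL(t)$ for all $t\ge0$, where $1\le\kappa\le2$. Then, for both offsets and every $s\ge1$,
\[
\FDR\le\kappa q+C_q/\sqrt s+\pr\{R(\tau)<s\},
\]
where $C_q$ depends only on $q$.
\end{proposition}

The conditions used to prove~\eqref{eq:old} give $\kappa=1+O(\gamma_{n,p})$ and $\pr\{R(\tau)<s\}=O(1/p)$. Under those conditions, $\log p/\sqrt s$ can therefore be replaced by $1/\sqrt s$.

\section{Discussion}

A single synthetic dataset drawn from fitted null models suffices for asymptotic FDR control throughout $\log p=o(n)$. Neither exchangeability nor a consistent estimate of the null tail is needed. The synthetic tail can be much too large, but this changes the threshold only by a lower-order amount, so the Gaussian detection boundary is retained.

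The scope of the results has limits. As in the NB-GLM corollary of~\cite{jwl}, size factors are known and genes are independent. The estimated normalization and empirical Bayes priors of DESeq2 and edgeR couple the genes and are not covered. We also do not analyze the variant that holds estimated dispersions fixed in the synthetic fit. Finally, our constants are not numerical, so the bounds do not certify a study with three replicates per condition.

\begin{thebibliography}{99}
\bibitem{love} Love, M.I., Huber, W., Anders, S.: Moderated estimation of fold change and dispersion for RNA-seq data with DESeq2. Genome Biol. 15, 550 (2014)
\bibitem{edger} Robinson, M.D., McCarthy, D.J., Smyth, G.K.: edgeR: a Bioconductor package for differential expression analysis of digital gene expression data. Bioinformatics 26, 139--140 (2010)
\bibitem{wbc} Weinstein, A., Barber, R.F., Cand\`es, E.J.: A power and prediction analysis for knockoffs with lasso statistics. arXiv:1712.06465 (2017)
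\bibitem{mary} Mary, D., Roquain, E.: Semi-supervised multiple testing. Electron. J. Stat. 16 (2022)
\bibitem{bates} Bates, S., Cand\`es, E., Lei, L., Romano, Y., Sesia, M.: Testing for outliers with conformal p-values. Ann. Statist. 51, 149--178 (2023)
\bibitem{bs} Barber, R.F., Samworth, R.J.: False discovery rate control with compound p-values. arXiv:2507.21465 (2025)
\bibitem{lee} Lee, J., Barber, R.F., Samworth, R.J., Ren, Z.: Compound p-values for competition-based testing. arXiv:2610.20411 (2026)
\bibitem{ir} Ignatiadis, N., Roquain, E.: Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764 (2026)
\bibitem{fhy} Fan, J., Hall, P., Yao, Q.: To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? J. Amer. Statist. Assoc. 102, 1282--1288 (2007)
\bibitem{liushao} Liu, W., Shao, Q.-M.: Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. Ann. Statist. 42, 2003--2025 (2014)
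\bibitem{jwl} Jiang, C.F., Wang, C., Li, J.J.: Nullstrap-DE: a general framework for calibrating FDR and preserving power in differential expression methods, with adaptivity to DESeq2 and edgeR. arXiv:2507.20598 (2025)
\bibitem{nullstrap} Wang, C., Zhang, Z., Li, J.J.: Nullstrap: a simple, high-power, and fast framework for FDR control in variable selection for diverse high-dimensional models. arXiv:2501.05012 (2025)
\bibitem{bc} Barber, R.F., Cand\`es, E.J.: Controlling the false discovery rate via knockoffs. Ann. Statist. 43, 2055--2085 (2015)
\bibitem{acc} Arias-Castro, E., Chen, S.: Distribution-free multiple testing. Electron. J. Stat. 11, 1983--2001 (2017)
\bibitem{ps} Pinelis, I.F., Sakhanenko, A.I.: Remarks on inequalities for large deviation probabilities. Theory Probab. Appl. 30, 143--148 (1986)
\bibitem{daniels} Daniels, H.E.: Saddlepoint approximations for estimating equations. Biometrika 70, 89--96 (1983)
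\bibitem{frr} Field, C., Robinson, J., Ronchetti, E.: Saddlepoint approximations for multivariate M-estimates with applications to bootstrap accuracy. Ann. Inst. Statist. Math. 60, 205--224 (2008)
\bibitem{sts} Storey, J.D., Taylor, J.E., Siegmund, D.: Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. J. R. Stat. Soc. B 66, 187--205 (2004)
\end{thebibliography}

\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theHsection{S\arabic{section}}
\section{Supplementary Methods}

\subsection{Proof of Theorem~\ref{thm:main}}

We take $n\ge n_0$ throughout, and constants may change from line to line. Let $\bar\Phi$ be the standard normal upper tail and $G=2\bar\Phi$.

\subsubsection{Auxiliary Lemmas for One Gene}

We suppress the gene index. Let $\psi_i(\vt)=\nabla\ell_i(Y_i,\vt)$, and let $\bar\ell$ and $\bar\psi$ denote averages over $i$. The formula
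\[
\ell_i(y,\vt)=\sum_{k=0}^{y-1}\log(1+k\phi)-\log y!+y\log\mu_i-(y+\phi^{-1})\log(1+\phi\mu_i)
\]
shows that every $\vt$-derivative of fixed positive order is bounded by $C(1+y)$ on $\cK$. Also $\Ex_\vt e^{cY_i}\le C$. The NB family is identifiable and has positive definite information in $(\log\mu,\log\phi)$. Compactness and the eigenvalue condition in Assumption~\ref{as:design} therefore give, on $\cK$,
\begin{equation}\label{eq:kl}
c\,\mathrm{Id}\preceq J(\vt)\preceq C\,\mathrm{Id},\qquad\Ex_\vt[\bar\ell(\vt)-\bar\ell(\vt')]\ge c|\vt-\vt'|^2.
\end{equation}
In particular, $w$ has bounded derivatives of every fixed order.

Lemma~\ref{lem:exp} expands the estimator under the true distribution and under small exponential tilts of it.

\begin{lemma}[Expansion of the estimator]\label{lem:exp}
Let $|\vt_0|_\infty\le B+1$. Let $Q$ have density proportional to $\exp\{n\lambda^\top\bar\psi(\vt)\}$ with respect to $\pr_{\vt_0}$, where $|\lambda|+|\vt-\vt_0|\le c$ and $\Ex_Q\bar\psi(\vt)=0$. Put $H=-\Ex_Q\nabla\bar\psi(\vt)$. For $E\subset\{1,\dots,n\}$, put
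\[
W_E=n^{-1/2}\Bigl\|\sum_{i\in E}(\psi_i-\Ex_Q\psi_i)\Bigr\|_{C^1(\cK)},\qquad W=W_{\{1,\dots,n\}}.
\]
Then $\Ex_QW^2\le C$ and $Q(W_E\ge x)\le Ce^{-cx^2}$ for $0\le x\le\sqrt n$. For every outcome,
\begin{equation}\label{eq:exp}
|\hat\vt-\vt|\le\frac{C(1+W)}{\sqrt n},\qquad|\hat\vt-\vt-H^{-1}\bar\psi(\vt)|\le\frac{C(1+W^2)}{n}.
\end{equation}
\end{lemma}

\begin{proof}
Under $Q$, the $Y_i$ are independent and $\Ex_Qe^{cY_i}\le C$. Choose a Sobolev Hilbert space on $\cK$ that embeds in $C^1(\cK)$. The norm of $\psi_i$ in this space is at most $C(1+Y_i)$, which gives $\Ex_QW^2\le C$. The tail bound follows from Bernstein's inequality in Hilbert space~\cite{ps}: independent centered $X_i$ with $\sum_i\Ex\|X_i\|^m\le m!\,vM^{m-2}/2$ for all $m\ge2$ satisfy $\pr(\|\sum_iX_i\|\ge y)\le2\exp\{-y^2/(2v+2My)\}$.

Expectations of derivatives of $\ell_i$ under $Q$ and $\pr_{\vt_0}$ differ by $O(|\lambda|)$, uniformly on $\cK$. Hence $\Ex_Q\bar\ell$ is strongly concave on a fixed ball around $\vt_0$ and has the critical point $\vt$. Using~\eqref{eq:kl} outside this ball, we obtain $\Ex_Q[\bar\ell(\vt)-\bar\ell(\vt')]\ge c|\vt-\vt'|^2$ for all $\vt'\in\cK$. The definition of $\hat\vt$ now gives
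\[
c|\hat\vt-\vt|^2\le C(Wn^{-1/2}+n^{-1})|\hat\vt-\vt|,
\]
which is the first bound in~\eqref{eq:exp}. If $W\le c\sqrt n$, then $\hat\vt$ is interior to $\cK$, so $\bar\psi(\hat\vt)=O(1/n)$. Taylor expansion gives $\bar\psi(\hat\vt)=\bar\psi(\vt)-H(\hat\vt-\vt)+O((1+W^2)/n)$, and the second bound follows. If $W>c\sqrt n$, then both $|\hat\vt-\vt|$ and $|\bar\psi(\vt)|$ are at most $CW^2/n$. \qed
\end{proof}

Take $\lambda=0$ and $\vt=\vt_0$. Since $\cK$ is bounded and $w$ is Lipschitz, we obtain, for all $x\ge0$,
\begin{equation}\label{eq:subg}
\pr_{\vt_0}(\sqrt n|\hat\vt-\vt_0|\ge x)+\pr_{\vt_0}\bigl(\bigl|\hT-\sqrt n|w(\vt_0)|\bigr|\ge x\bigr)\le Ce^{-cx^2}.
\end{equation}

Write $\pr_\theta$ for the null distribution $\pr_{(0,\theta)}$, and let $F_\theta(t)=\pr_\theta(\hT>t)$. Lemma~\ref{lem:tail} describes how this tail depends on $\theta$. The method of tilting an estimating equation comes from saddlepoint analysis~\cite{daniels,frr}. We give a full proof because we need uniformity up to $t=c\sqrt n$ for discrete, nonidentically distributed data.

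\begin{lemma}[Null tails]\label{lem:tail}
There is a smooth function $A(\theta,u)$, defined for $\theta\in\Theta$ and $|u|\le c$, such that
\begin{equation}\label{eq:A}
|\nabla_\theta^kA(\theta,u)|\le C|u|^3\quad(k=0,1,2),\qquad|A(\theta,u)+A(\theta,-u)|\le Cu^4,
\end{equation}
and, uniformly for $\theta\in\Theta$ and $0\le t\le c\sqrt n$, with $u=t/\sqrt n$,
\begin{equation}\label{eq:tail}
F_\theta(t)=\bar\Phi(t)\bigl\{e^{-nA(\theta,u)}+e^{-nA(\theta,-u)}\bigr\}\Bigl\{1+O\Bigl(\frac{1+t}{\sqrt n}\Bigr)\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the tilt.} Put $\vt_0=(0,\theta)$ and $K(\lambda,\vt)=n^{-1}\sum_i\log\Ex_\theta e^{\lambda^\top\psi_i(\vt)}$. For $|\lambda|\le c$, this function has uniformly bounded derivatives of every fixed order in $(\lambda,\vt,\theta)$. Consider the equations
\begin{equation}\label{eq:saddle}
\nabla_\lambda K=0,\qquad\nabla_\vt K+\nu\nabla w(\vt)=0,\qquad w(\vt)=u.
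\end{equation}
At $u=0$, they are solved by $(\lambda,\vt,\nu)=(0,\vt_0,0)$. With $J=J(\vt_0)$ and $g=\nabla w(\vt_0)$, the Jacobian there is
\[
\begin{pmatrix}J&-J&0\\-J&0&g\\0&g^\top&0\end{pmatrix}.
\]
Since $g^\top J^{-1}g=1$, its inverse is uniformly bounded and maps $(0,0,1)$ to $(J^{-1}g,J^{-1}g,1)$. The implicit function theorem gives a solution for $|u|\le c$, with bounded derivatives of every fixed order in $(\theta,u)$, and
\begin{equation}\label{eq:sol}
\lambda=uJ^{-1}g+O(u^2),\qquad\vt-\vt_0=uJ^{-1}g+O(u^2),\qquad\nu=u+O(u^2).
\end{equation}
Let $I(\theta,u)$ be the value of $-K$ at this solution. By~\eqref{eq:saddle}, $\partial_uI=\nu$. Thus $A=I-u^2/2$ and its first two $u$-derivatives vanish at $u=0$, for every $\theta$. Taylor's theorem gives~\eqref{eq:A}.

\emph{Step 2: change of measure.} Take $u=t/\sqrt n$, and let $Q,H,W$ be as in Lemma~\ref{lem:exp} for this solution. The first equation in~\eqref{eq:saddle} is the required condition $\Ex_Q\bar\psi(\vt)=0$. Since $\nabla_\vt K=-H\lambda$, the second gives $\lambda=\nu H^{-1}\nabla w(\vt)$. Set
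\[
Z=\sqrt n\,w(\hat\vt),\qquad S=\sqrt n\,\nabla w(\vt)^\top H^{-1}\bar\psi(\vt),\qquad b=\sqrt n\,\nu=t\{1+O(u)\}.
\]
Then $d\pr_\theta/dQ=e^{-nI-bS}$. Under $Q$, the sum $S$ has mean zero and variance $v^2=1+O(u)$. Its summands are independent, with third absolute moments $O(n^{-3/2})$. By~\eqref{eq:exp},
\begin{equation}\label{eq:ZS}
|Z-t-S|\le C(1+W^2)/\sqrt n.
\end{equation}
Centering under $\pr_\theta$ instead of $Q$ changes $W$ by at most $Cu\sqrt n\le\sqrt n/2$. Hence the event $W>\sqrt n$ has probability at most $Ce^{-cn}$ under both measures. Since $I\le u^2$, we can shrink the range of $u$ to obtain
\begin{equation}\label{eq:com}
e^{nI}\pr_\theta(Z>t)=\Ex_Q[e^{-bS};Z>t,\ W\le\sqrt n]+O(n^{-1/2}).
\end{equation}

\emph{Step 3: replacing $Z>t$ by $S>0$.} Suppose that these two events disagree and $k-1\le W<k$, where $1\le k\le\sqrt n+1$. By~\eqref{eq:ZS}, $|S|\le Ck^2/\sqrt n$, and so $e^{-bS}\le e^{Cuk^2}$. Split the samples into two fixed sets, each contributing at least $1/4$ to the variance of $S$. If $W\ge k-1$, then $W_E\ge(k-1)/2$ for one of these sets $E$. Condition on the samples in $E$ and apply the Berry--Esseen theorem to the others. This gives
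\[
Q(|S|\le Ck^2/\sqrt n,\ W\ge k-1)\le Ck^2n^{-1/2}e^{-ck^2}.
\]
For small $u$, the total error of the replacement is at most $Cn^{-1/2}\sum_kk^2e^{(Cu-c)k^2}=O(n^{-1/2})$. On $S>0$ we have $e^{-bS}\le1$, so the restriction $W\le\sqrt n$ can then be dropped.

The function $y\mapsto e^{-by}\ind\{y>0\}$ has total variation at most $2$. A second use of Berry--Esseen shows that~\eqref{eq:com} equals $\mathsf M(bv)+O(n^{-1/2})$, where $\mathsf M(y)=e^{y^2/2}\bar\Phi(y)$. We have $\mathsf M(y)\asymp(1+y)^{-1}$, $|\mathsf M'(y)|\le C(1+y)^{-2}$ and $bv=t\{1+O(u)\}$. Therefore~\eqref{eq:com} equals $\mathsf M(t)\{1+O((1+t)/\sqrt n)\}$, which gives the first term of~\eqref{eq:tail}. The same argument with $-u$, $-Z$ and $-S$ gives the second. \qed
\end{proof}

For $t\le4\sqrt{\log n}$, the bounds~\eqref{eq:A} show that the two exponentials in~\eqref{eq:tail} sum to $2+O((t^4+t^6)/n)$. Consequently,
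\begin{equation}\label{eq:homog}
|F_\theta(t)/G(t)-1|\le C(1+t)/\sqrt n\qquad(\theta\in\Theta,\ 0\le t\le4\sqrt{\log n}).
\end{equation}

For a null gene, the synthetic statistic has tail $\tF_\theta(t)=\Ex_\theta F_{\theta^*}(t)$. Lemma~\ref{lem:dom} supplies the calibration inequality. Define
\[
\kappa(t)=1+C\min\{1,(1+t)/\sqrt n\},
\]
with $C$ sufficiently large.

\begin{lemma}[The fitted null is conservative]\label{lem:dom}
If $|\theta|_\infty\le B$, then $F_\theta(t)\le\kappa(t)\tF_\theta(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $\Delta=\theta^*-\theta$ and $\vt_0=(0,\theta)$, and apply Lemma~\ref{lem:exp} with $\lambda=0$. The projection onto $\Theta$ is active only if $W\ge c\sqrt n$. Thus $\Delta$ equals the nuisance block of $J(\vt_0)^{-1}\bar\psi(\vt_0)$, up to an error $O((1+W^2)/n)$. It follows that
\begin{equation}\label{eq:bias}
|\Ex_\theta\Delta|+\Ex_\theta|\Delta|^2\le C/n.
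\end{equation}
By~\eqref{eq:A}, \eqref{eq:bias} and Taylor expansion, $n|\Ex_\theta A(\theta^*,u)-A(\theta,u)|\le C|u|^3$. Jensen's inequality gives
\[
\Ex_\theta e^{-nA(\theta^*,u)}\ge e^{-nA(\theta,u)}e^{-C|u|^3}.
\]
Use this with $u=\pm t/\sqrt n$, and apply~\eqref{eq:tail} at both $\theta$ and $\theta^*$. This proves the claim for $t\le c\sqrt n$.

For larger $t$, it suffices to show that $\Ex_\theta f_{\theta^*}(y)\ge cf_\theta(y)$ for every fixed count vector $y$, where $f_\theta$ is the null probability mass function. Let $\bar y$ be the mean of $y$ and $\Psi=\nabla_\theta\log f_\theta(y)$. The intercept coordinate of $\Psi$ is $\sum_i(y_i-\mu_i)/(1+\phi\mu_i)$, so $|\Psi|\ge n(c\bar y-C)_+$. Let $e$ be a unit vector with $\Psi=|\Psi|e$. By the expansion of $\Delta$, Berry--Esseen and Markov's inequality, the event $\{\sqrt n\,e^\top\Delta\ge1,\ \sqrt n|\Delta|\le C\}$ has probability at least $c$, uniformly in $e$. On this event,
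\[
\log\frac{f_{\theta^*}(y)}{f_\theta(y)}\ge\Psi^\top\Delta-Cn(1+\bar y)|\Delta|^2\ge\sqrt n\,(c\bar y-C)_+-C(1+\bar y).
\]
For $n\ge n_0$, the right side is bounded below uniformly in $y$. \qed
\end{proof}

\subsubsection{Auxiliary Lemmas for the Threshold}

Define
\[
\Gamma=\frac{V(\tau)}{R(\tau)+(1-a)/q},\qquad\rho(t)=\frac{V(t)}{1+\tV(t)}.
\]
Theorem~\ref{thm:main}(a) is a bound on $\Ex\Gamma$. By~\eqref{eq:tau}, $\Gamma\le\min\{1,q\rho(\tau)\}$. Write $D(t)=a+\tV(t)-qR(t)$, and let $D_j$ and $\tV_j$ denote $D$ and $\tV$ computed without gene $j$. Thus
\[
D(t)=D_j(t)+\ind\{\tT_j>t\}-q\ind\{\hT_j>t\}.
\]
We use the following standard inequality for independent pairs $(X_j,\omega_j)$:
\begin{equation}\label{eq:max}
\Ex\sup_t\Bigl(\sum_j\bigl[\omega_j\ind\{X_j>t\}-\Ex\,\omega_j\ind\{X_j>t\}\bigr]\Bigr)^2\le16\sum_j\Ex\omega_j^2.
\end{equation}
To obtain it, symmetrize, condition on the pairs, sort the $X_j$, and apply Doob's inequality to the signed partial sums.

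Lemma~\ref{lem:bulk} handles thresholds with many expected synthetic exceedances.

\begin{lemma}\label{lem:bulk}
Suppose that each of the families $(\hT_j)_j$ and $(\tT_j)_j$ is independent, and that $\Lambda(t)\le\kappa\tL(t)$ for $t\le h$, where $\kappa\ge1$ and $h\le\infty$. For each $M>0$, there is a variable $\xi\ge0$ with $\Ex\xi\le C\kappa^{3/2}M^{-1/2}$ such that $\Gamma\le q\kappa+\xi$ whenever $\tau\le h$ and $\tL(\tau)\ge M$. Here $C$ is universal.
\end{lemma}

\begin{proof}
Let $\xi_0$ be the supremum of $(|V-\Lambda|+|\tV-\tL|)/\tL$ over $\{t\le h:\tL(t)\ge M\}$. Divide this set into the intervals on which $2^kM\le\tL<2^{k+1}M$, for $k\ge0$. On each interval, apply~\eqref{eq:max} to each family, with $\omega_j$ indicating that the statistic exceeds some point of the interval. Since $\sum_j\Ex\omega_j^2\le\kappa2^{k+1}M$, summing over $k$ gives $\Ex\xi_0\le C\sqrt{\kappa/M}$. On the stated event, if $\xi_0\le1/2$, then $\rho(\tau)\le(\kappa+\xi_0)/(1-\xi_0)\le\kappa+4\kappa\xi_0$. Otherwise $\Gamma\le1\le2\xi_0$. Take $\xi=4\kappa\xi_0$. \qed
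\end{proof}

Concentration does not suffice when there are few discoveries. The next two lemmas prove, for large and small $p$ respectively, that
\begin{equation}\label{eq:key}
\Ex[\Gamma;\tau\le h]\le q\kappa(h)+C_q\,r_{n,p}\qquad\text{for every }0\le h<\infty.
\end{equation}
For large $p$, the null tails may differ greatly among genes. However, a gene rarely has both of its statistics in the far tail, and this permits a leave-one-out comparison.

\begin{lemma}\label{lem:large}
Inequality~\eqref{eq:key} holds when $p>n^3$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(h)$. Let $t_0=\min\{t\ge0:\tL(t)\le n\}$, and define $t_1$ by $G(t_1)=2n^{-2}$. By~\eqref{eq:homog}, $n^{-2}\le F_\theta(t_1)\le4n^{-2}$ on $\Theta$. Thus $\tL(t_1)>n$ and $t_0>t_1$. Given the observed data, each event $\tT_j\ge t_0$ therefore has probability at most $4n^{-2}$. By Lemma~\ref{lem:dom},
\begin{equation}\label{eq:both}
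\sum_{j\in\cS_0}\pr(\hT_j>t_0,\ \tT_j>t_0)\le4n^{-2}\Lambda(t_0)\le C/n.
\end{equation}
Define the events
\[
\cB=\{D>0\text{ on }[0,t_0)\},\quad\cB_j=\{D_j>-1\text{ on }[0,t_0)\},\quad\cB'=\{D>-2\text{ on }[0,t_0)\}.
\]
Then $\{\tau\ge t_0\}=\cB\subset\cB_j\subset\cB'$.

\emph{Step 1: $\pr(\cB'\setminus\cB)\le C_q/\sqrt n$.} Define $t_*<t_1$ by $G(t_*)=(1+q)/2$. Given the observed data, each $\tT_j$ exceeds $t_*$ with probability within $(1-q)/4$ of $(1+q)/2$. Except with probability $C_q/p$, we thus have $\tV(t_*)>qp$, and hence $D>0$ on $[0,t_*]$. It remains to bound the probability that $\min_{[t_*,t_0)}D\in(-2,0]$.

Let $\mathcal G$ be generated by the observed data and the variables $\tT_j\ind\{t_*<\tT_j<t_0\}$. The minimum in question equals $N_0=\#\{j:\tT_j\ge t_0\}$ plus a $\mathcal G$-measurable variable. Given $\mathcal G$, the count $N_0$ is a sum of independent Bernoulli variables with means at most $C_qn^{-2}\le1/2$. Its conditional variance is therefore at least $\Ex(N_0\mid\mathcal G)/2$. Now $\Ex N_0=\tL(t_0-)\ge n$ and $\operatorname{Var}\Ex(N_0\mid\mathcal G)\le\operatorname{Var}N_0\le\Ex N_0$. By Chebyshev's inequality, the conditional variance is at least $n/4$, except with probability $4/n$. When it is, Berry--Esseen gives conditional probability at most $C/\sqrt n$ to any interval of length two.

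\emph{Step 2: thresholds at or above $t_0$.} Set
\[
\sigma_j=\min\{t\ge t_0:D_j(t)\le q\},\qquad\sigma_*=\min\{t\ge t_0:D(t)\le1+q\},\qquad X_j=\frac{\ind\{\cB_j,\ \sigma_j\le h\}}{1+\tV_j(\sigma_j)}.
\]
The pair $(\sigma_j,X_j)$ is independent of $(\hT_j,\tT_j)$, and $X_j\le1$. We need two observations.
\begin{enumerate}
\item If $\tT_j\le t_0\le\tau<\hT_j$, then $D=D_j-q$ on $[t_0,\tau]$. Hence $\sigma_j=\tau$ and $\tV_j(\sigma_j)=\tV(\tau)$.
\item If $\hT_j\le t_0$ and $\tT_j>\sigma_j$, then $D=D_j+1$ on $[t_0,\sigma_j]$. Hence $\sigma_j=\sigma_*$ and $1+\tV_j(\sigma_j)=\tV(\sigma_*)$.
\end{enumerate}
Apply the first observation, then Lemma~\ref{lem:dom}, then the second observation. Using~\eqref{eq:both} for the omitted cases, we get
\begin{align*}
\Ex[\rho(\tau);t_0\le\tau\le h]
&\le\sum_{j\in\cS_0}\Ex[X_j;\hT_j>\sigma_j]+\frac Cn
\le\kappa\sum_{j\in\cS_0}\Ex[X_j;\tT_j>\sigma_j]+\frac Cn\\
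&\le\kappa\,\Ex\Bigl[\ind_{\cB'}\sum_{j\in\cS_0}\frac{\ind\{\tT_j>\sigma_*\}}{\tV(\sigma_*)}\Bigr]+\frac Cn
\le\kappa\,\pr(\cB')+\frac Cn.
\end{align*}

\emph{Step 3: thresholds below $t_0$.} Lemmas~\ref{lem:dom} and~\ref{lem:bulk}, with $M=n$, give $\Ex[\Gamma;\tau<t_0,\ \tau\le h]\le q\kappa\,\pr(\cB^c)+C/\sqrt n$. Add $q$ times the bound from Step~2. Since $\pr(\cB^c)+\pr(\cB')\le1+C_q/\sqrt n$ by Step~1, inequality~\eqref{eq:key} follows. \qed
\end{proof}

For small $p$, the relevant tails are nearly equal by~\eqref{eq:homog}. We use a supermartingale of the kind in~\cite{sts,bc}, with a separate estimate for the dependence between $\hT_j$ and $\tT_j$.

\begin{lemma}\label{lem:small}
Inequality~\eqref{eq:key} holds when $2\le p\le n^3$.
\end{lemma}

\begin{proof}
By~\eqref{eq:homog}, the probability that some null statistic exceeds $4\sqrt{\log n}$ is $O(n^{-5})$. We may therefore assume $h\le4\sqrt{\log n}$. Put $\varepsilon=C(1+h)/\sqrt n\le1/3$ and $g^\pm=(1\pm\varepsilon)G$, so that $g^-\le F_\theta\le g^+$ on $[0,h]$ for all $\theta\in\Theta$.

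By the quantile transform, we may take $\{\tT_j>t\}=\{U_j<F_{\theta_j^*}(t)\}$, where the $U_j$ are independent uniform variables, independent of the observed data. Let $N(u)=\#\{j:U_j<u\}$. Then $\tV(t)\ge N(g^-(t))$ for $t\le h$. Define
\[
\tau_j=\min\{t\in[0,h]:D_j(t)+\ind\{U_j<g^+(t)\}-q\le0\}.
\]
Suppose that $\tau\le h$ and $\hT_j>\tau$. The function defining $\tau_j$ is then at least $D$ on $[0,\tau]$. It equals $D$ at $\tau$ unless $U_j\in[g^-(\tau),g^+(\tau))$. Outside this exceptional case, $\tau_j=\tau$. Hence $\rho(\tau)\le\rho_1+\rho_2$ on $\{\tau\le h\}$, where
\[
\rho_1=\sum_{j\in\cS_0}\frac{\ind\{\tau_j\le h,\ \hT_j>\tau_j\}}{1+N(g^-(\tau_j))},\qquad
\rho_2=\sum_{j\in\cS_0}\frac{\ind\{\hT_j>\tau,\ g^-(\tau)\le U_j<g^+(\tau)\}}{1+N(g^-(\tau))}.
\]

\emph{The main term.} Let $u$ decrease from $1$, and reveal the observed data together with the labels and values of all $U_k\ge u$. Given this information, $N(u')$ is $\mathrm{Bin}(N(u),u'/u)$ for $u'<u$. Since $\Ex[1/(1+\mathrm{Bin}(k,y))]\le1/\{(k+1)y\}$, the process $u/(1+N(u))$ is a nonnegative supermartingale starting at $1/(p+1)$. Under the time change $u=g^-(t)$, each $\tau_j$ is a stopping time. Indeed, any $U_k$ not yet revealed at time $t$ satisfies $\tT_k>t$ and $U_k<g^+(t)$. Moreover, $\hT_j$ is independent of $(\tau_j,U_1,\dots,U_p)$. Optional stopping gives
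\[
\Ex\rho_1\le\frac{1+\varepsilon}{1-\varepsilon}\sum_{j\in\cS_0}\Ex\Bigl[\frac{g^-(\tau_j)}{1+N(g^-(\tau_j))};\tau_j\le h\Bigr]\le1+3\varepsilon.
\]

\emph{The exceptional term.} Every gene counted in $\rho_2$ satisfies $G(\hT_j)<2U_j$ and $U_j\le2g^-(\tau)$. By~\eqref{eq:homog}, null genes satisfy $\pr\{G(\hT_j)<y\}\le2y$ for $y\ge1/p$. Thus, except on an event of probability at most $4/p$, no counted gene has $U_j\le1/p$. Outside that event,
\[
\rho_2\le2\,\Xi\,\sup_u\sum_{j\in\cS_0}\omega_j\ind\{u\le U_j<u+2\varepsilon\},
\]
where
\[
\Xi=\sup_{0<u\le1}\frac{pu}{1+N(u)},\qquad\omega_j=\frac{\ind\{U_j>1/p,\ G(\hT_j)<2U_j\}}{pU_j}.
\]
We have $\Ex(\omega_j\mid U_j)\le4/p$ and $\sum_j\Ex\omega_j^2\le4\log p/p$. By~\eqref{eq:max}, the supremum of the weighted sum has $L^2$ norm at most $8\varepsilon+C\sqrt{\log p/p}$. If $\Xi>y\ge2$, then $N(yk/p)<k$ for some integer $1\le k<p/y$. Chernoff's bound gives $\pr(\Xi>y)\le\sum_{k\ge1}e^{-yk/8}$, so $\Ex\Xi^2\le C$. By Cauchy--Schwarz and $\Gamma\le\min\{1,q\rho(\tau)\}$,
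\[
\Ex[\Gamma;\tau\le h]\le q\bigl(1+C\varepsilon+C\sqrt{\log p/p}\bigr)+4/p,
\]
which implies~\eqref{eq:key}. \qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Both parts follow from~\eqref{eq:key} with a suitable choice of $h$.

\begin{proof}
(a) By~\eqref{eq:subg}, we can choose $h=C\sqrt{\log p}$ so that $\pr\{V(h)>0\}\le1/p$. If $\tau>h$ and $V(h)=0$, then $\Gamma=0$. Hence $\Ex\Gamma\le q\kappa(h)+C_qr_{n,p}+1/p$, as required.

(b) We may assume $s\ge4/q$, since otherwise both bounds hold by enlarging $C_q$. Put $h=\sqrt{2L_s}+C_1(1+L_s/\sqrt n)$, where $C_1$ is a large constant depending on $q$. For $c_q$ small and $n_0$ large, $h\le3\sqrt{L_s}+C_1\le c\sqrt n$. Also $h^2/2\ge L_s+C_1+C_1L_s^{3/2}/\sqrt n$. Lemma~\ref{lem:tail} then gives
\[
\tL(h)\le Cp\exp(-h^2/2+Ch^3/\sqrt n)\le Cse^{-C_1}\le qs/8.
\]
By~\eqref{eq:subg} and~\eqref{eq:signal}, with $C_q$ sufficiently large relative to $C_1$, each $j\in\cS$ satisfies
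\begin{equation}\label{eq:miss}
\pr(\hT_j\le h)\le\min\{1/4,\ Ce^{-cx^2}\}.
\end{equation}
Chernoff's bounds show that $\tV(h)\le qs/4$ and $R(h)\ge s/2$, except with probability $2e^{-c_qs}$. On this event, $a+\tV(h)\le qR(h)$, so $\tau\le h$ and $R(\tau)\ge s/2$. Together with~\eqref{eq:miss}, this proves the power bound. On the same event, $V(\tau)/R(\tau)\le\Gamma+2/(qs)$. Inequality~\eqref{eq:key} and $1+h\le C_q\sqrt{L_s}$ now give the FDR bound. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a design in which the null tail has a peak as a function of the intercept. Near the peak, estimation error lowers the tail on average. Throughout, $\phi_j=1$ is known, there are no covariates and $\pi=0$, so $\theta=\alpha$.

\subsubsection{Auxiliary Lemmas}

Fix a small rational $\epsilon>0$, and let $n$ run through the integers for which $\epsilon n$ and $n/2$ are integers. The treatment group has $\epsilon n$ samples with $s_i=1/\epsilon$ and $n/2$ samples with $s_i=2\epsilon$. The other samples are controls with $s_i=1$. Assumption~\ref{as:design} holds for a large $B$ depending on $\epsilon$. The function $A$ of Lemma~\ref{lem:tail} does not depend on $n$ in this design.

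\begin{lemma}\label{lem:cubic}
Let $\chi(\alpha)=\lim_{u\to0}A(\alpha,u)/u^3$. For sufficiently small $\epsilon$, there is a compact interval $\cI$ near $\log5$, centered at a critical point of $\chi$, on which $\chi<0$ and $\chi''>0$.
\end{lemma}

\begin{proof}
For $g\in\{0,1\}$, put $\Omega_g(\alpha)=n^{-1}\sum_{i:x_i=g}s_ie^\alpha/(1+s_ie^\alpha)$, and let $\sigma^2=\Omega_0^{-1}+\Omega_1^{-1}$. Use as coordinates the shifts $y_0,y_1$ of the two group log-means from their null values, and transform $\lambda$ accordingly. Then $K$ is a sum of two group terms. A count with mean $\mu$ has variance $\mu(1+\mu)$ and third cumulant $\mu(1+\mu)(1+2\mu)$, and its score at shift $y$ is $(Y-\mu e^y)/(1+\mu e^y)$. Up to fourth-order terms, each group therefore contributes
\[
-\lambda\{\Omega y+(\Omega'-\Omega/2)y^2\}+\tfrac12\lambda^2\{\Omega-2(\Omega-\Omega')y\}+\tfrac16\lambda^3(2\Omega-\Omega').
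\]
By~\eqref{eq:sol}, $\lambda_g=y_g+O(u^2)$, $y_1=u/(\sigma\Omega_1)+O(u^2)$ and $y_0=-u/(\sigma\Omega_0)+O(u^2)$. Thus
\[
I=\sum_g\bigl\{\tfrac12\Omega_gy_g^2+\tfrac16(\Omega_g+\Omega_g')y_g^3\bigr\}+O(u^4).
\]
Since $\Omega_0y_0+\Omega_1y_1=O(u^2)$, we have $\sum_g\Omega_gy_g^2=(y_1-y_0)^2/\sigma^2+O(u^4)$. The constraint $w=u$ reads $(y_1-y_0)^2=u^2\sum_g1/\Omega_g(\alpha+y_g)$. Substitution gives
\[
\chi=\frac1{6\sigma^3}\Bigl(\frac{\Omega_1-2\Omega_1'}{\Omega_1^3}-\frac{\Omega_0-2\Omega_0'}{\Omega_0^3}\Bigr).
\]
Write $m=e^\alpha$. As $\epsilon\to0$, we have $\Omega_1/\epsilon\to1+m$ and $\Omega_0\to m/\{2(1+m)\}$, together with all derivatives, on compact sets. Hence
\[
\sqrt\epsilon\,\chi(\alpha)\longrightarrow\frac{1-m}{6(1+m)^{3/2}}\qquad\text{locally in }C^2.
\]
The limit has a negative, nondegenerate local minimum at $m=5$. Such a minimum persists for small $\epsilon$. \qed
\end{proof}

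Fix this design. For fixed $u$, the relative error in~\eqref{eq:tail} does not vanish, so it could hide the loss from one round of estimation. We avoid this difficulty by iterating the estimation step.

\begin{lemma}\label{lem:deficit}
For every sufficiently small $u>0$, there is $\eta>0$ such that, for all large $n$, some $\alpha_n\in\cI$ satisfies
\[
\tF_{\alpha_n}(t)\le(1-\eta)F_{\alpha_n}(t),\qquad F_{\alpha_n}(t)\ge\bar\Phi(t)/2,\qquad\text{where }t=u\sqrt n.
\]
\end{lemma}

\begin{proof}
As $u\to0$, $A(\cdot,u)/u^3\to\chi$ in $C^2(\cI)$. For small $u>0$, we thus have $A(\alpha,u)<0<A(\alpha,-u)$ on $\cI$. Also, $A(\cdot,u)$ is strongly convex there, with a minimizer $\alpha^\circ$ in the interior of the middle half $\cI'$ of $\cI$. Take $u$ small enough that the relative error in~\eqref{eq:tail} is at most $1/2$ for large $n$. For some $\zeta=\zeta(u)>0$, we obtain
\begin{equation}\label{eq:peak}
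\bar\Phi(t)/2\le F_\alpha(t)\le6F_{\alpha^\circ}(t)\exp\{-\zeta n(\alpha-\alpha^\circ)^2\}\qquad(\alpha\in\cI).
\end{equation}
Choose an integer $k$ with $6\{1+2\zeta k/\Omega_0(\alpha^\circ)\}^{-1/2}\le1/4$, and define $\eta$ by $(1-\eta)^k=1/2$.

Suppose that, for infinitely many $n$, $\tF_\alpha(t)\ge(1-\eta)F_\alpha(t)$ on all of $\cI'$. Start a Markov chain at $\alpha^{(0)}=\alpha^\circ$. From a state in $\cI'$, simulate null data with that intercept and move to the projected estimate $\alpha^*$. From any other state, stay in place. The supposition gives
\begin{equation}\label{eq:chain}
\Ex F_{\alpha^{(k)}}(t)\ge(1-\eta)^kF_{\alpha^\circ}(t)=F_{\alpha^\circ}(t)/2.
\end{equation}
By~\eqref{eq:subg}, $\pr(\alpha^{(k)}\notin\cI)\le kCe^{-c'n}$, where $c'>0$ does not depend on $u$. For small $u$, this is $o(F_{\alpha^\circ}(t))$. By Lemma~\ref{lem:exp} and Berry--Esseen, $\sqrt n(\alpha^*-\alpha)$ is asymptotically $N(0,1/\Omega_0(\alpha))$, uniformly on $\cI'$. Since $k$ is fixed, $\sqrt n(\alpha^{(k)}-\alpha^\circ)$ converges to $N(0,k/\Omega_0(\alpha^\circ))$. The upper bound in~\eqref{eq:peak} and the choice of $k$ give $\limsup\Ex F_{\alpha^{(k)}}(t)/F_{\alpha^\circ}(t)\le1/4$, contradicting~\eqref{eq:chain}. \qed
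\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

It remains to choose the number of DE genes so that the procedure accepts the threshold in Lemma~\ref{lem:deficit}.

\begin{proof}
Take $u$ small, with $u^2\le\delta$ and $u<w(1,0)$. Let $t,\eta,\alpha_n$ be as in Lemma~\ref{lem:deficit}, and decrease $\eta$ so that $1-\eta/2>q$. Use $\lceil n^3/F_{\alpha_n}(t)\rceil$ null genes with intercept $\alpha_n$, and
\[
s=\bigl\lceil n^3\{(1-\eta/2)/q-1\}\bigr\rceil
\]
DE genes with $(\beta_j,\alpha_j)=(1,0)$. For large $n$, we have $\log p\le u^2n\le\delta n$, and so $s\gg\log^2p$.

By~\eqref{eq:subg}, with probability tending to one, every DE gene has $\hT_j>t\ge\tT_j$. Chebyshev's inequality gives $V(t)/n^3\to1$ in probability and $\tV(t)/n^3\le1-\eta+o_P(1)$. Since $qR(t)/n^3\to1-\eta/2$, we have $\tau\le t$ with probability tending to one. On these events,
\[
\frac{V(\tau)}{R(\tau)}=\frac{V(\tau)}{s+V(\tau)}\ge\frac{V(t)}{s+V(t)}=\frac q{1-\eta/2}+o_P(1).
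\]
Thus $\liminf\FDR\ge q/(1-\eta/2)>q$. \qed
\end{proof}

\begin{remark}
This design also shows why Lemma~\ref{lem:dom} must be one-sided. Fix $\alpha$ in the interior of $\cI$ with $\chi'(\alpha)\ne0$, and let $n^{1/3}\ll t\ll n^{1/2}$. With probability bounded away from zero, $\sqrt n(\alpha^*-\alpha)$ has absolute value in $[1,2]$ and sign opposite to that of $\chi'(\alpha)$. By~\eqref{eq:tail}, $\tF_\alpha(t)/F_\alpha(t)\ge c'\exp(c't^3/n)\to\infty$ for some $c'>0$. At thresholds of order $\sqrt{\log p}$, the synthetic tail is therefore inconsistent when $n^{2/3}\ll\log p\ll n$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Apply Lemma~\ref{lem:bulk} with $h=\infty$ and $M=qs$, and consider the event $R(\tau)\ge s$. If $\tL(\tau)\ge M$, then
\[
V(\tau)/R(\tau)\le\Gamma+1/(qs)\le\kappa q+\xi+1/(qs).
\]
Otherwise $V(\tau)\le V^\circ:=\sup\{V(t):\tL(t)<M\}$. The variable $V^\circ$ is a sum of independent Bernoulli variables, and $\Ex V^\circ\le\kappa qs$ by monotone convergence. In this case, $V(\tau)/R(\tau)\le\kappa q+|V^\circ-\Ex V^\circ|/s$. Combining the two cases gives
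\[
\FDR\le\kappa q+\Ex\xi+\frac1{qs}+\sqrt{\frac{\kappa q}{s}}+\pr\{R(\tau)<s\}.
\]
Since $\Ex\xi\le C/\sqrt{qs}$, the claim follows. \qed
\end{proof}

\end{document}
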